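# Sorted Indicators: A Short Proof of the Dot-Product Decomposition for Permutation-Invariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-invariant feature matrix can be built as the dot-product of two permutation-equivariant ones. Fei et al. (2022) state that every invariant function with $s\times t$ output arises in this way exactly when the input set has at least $\min\{s,t\}$ elements. In this paper, we prove this by a single identity: sorting the elements gives an equivariant matrix $E$ with orthonormal columns, and $f=E^T(Ef)$. The printed statement needs one correction. It counts repeated elements separately, which makes its sufficiency part false whenever $\min\{s,t\}\ge2$. We obtain the original threshold for all inputs without repetition, and we determine the largest domain on which the decomposition always exists. Sorting also gives an exact criterion for each individual function, in every decomposition order.

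## 1 Introduction

A set is usually stored as a matrix with one row per element. Features of the whole set should ignore the order of the rows, while features of the elements should follow it.

Set networks pass from the second kind of feature to the first by aggregation. Deep Sets (Zaheer et al. 2017) takes a sum, and PointNet (Qi et al. 2017) takes a maximum. DuMLP-Pin (Fei et al. 2022) multiplies two matrices of element features. Its main theorem says that, for inputs with $N$ rows, such products represent all invariant functions with values in $\mathbb R^{s\times t}$ if and only if $N\ge\min\{s,t\}$. The only earlier argument we know is the original one. It selects representatives from a quotient set, extends a full-rank map along the orbits, and solves a linear system at every input.

In this paper, we write both factors down directly. Our contributions are:

- We prove the decomposition by an explicit formula, with no quotient set, extension step or linear system.
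- We show that the threshold must count *distinct* rows. Read literally on all of $\mathbb R^{N\times p}$, the printed theorem is false, so we do not prove that reading. We prove the theorem on every domain where it is true.
- We extend the argument to the high-order theorem of Fei et al., and recover all three of its bounds with the same correction.

If equivariance is replaced by its known multiset version, the original threshold holds on the whole space, and we prove this as well. None of our proofs relies on a cited result.

## 2 Related Work

### 2.1 Aggregation

Wagstaff et al. (2019) and Tabaghi and Wang (2024) study how large the latent space of sum pooling must be. The closest work to ours is Fei et al. (2022), who instead relate the shape of the output to the size of the input. The problem and the thresholds are theirs, as are the rank and parameter-counting arguments for necessity. Their high-order product is a CP decomposition of a tensor, surveyed by Kolda and Bader (2009). The bounds on tensor rank that we reprove are standard.

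### 2.2 Sorting and Symmetry Breaking

Sorting is a familiar way to remove dependence on order, used for example in FSPool (Zhang, Hare, and Prügel-Bennett 2020). Dym, Lawrence, and Siegel (2024) discuss lexicographic sorting as a canonicalization and prove obstructions to continuity. Zhang et al. (2022, Proposition 1) observe that equivariant functions cannot separate equal elements, a case of Curie's principle (Kaba and Ravanbakhsh 2023). Zhang et al. also introduce multiset-equivariance and show that the Jacobian of sorting has this property. Our contribution is to apply these ideas to shorten and correct the decomposition theorem.

## 3 Sorted Indicators

This section fixes the notation, describes the obstruction caused by repeated elements, and gives the construction. Complete proofs are in Appendix A.

### 3.1 Problem Formulation

All dimensions are positive integers. An input $X\in\mathbb R^{N\times p}$ has rows $x_1,\dots,x_N$. Its *cardinality* $|X|$ is the number of distinct rows. We call $X$ a *set input* if $|X|=N$.

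**Definition 1 (Invariance and equivariance).** A function $f$ on $\mathbb R^{N\times p}$ is *invariant* if $f(PX)=f(X)$ for all $X$ and all $N\times N$ permutation matrices $P$. A function $g:\mathbb R^{N\times p}\to\mathbb R^{N\times r}$ is *equivariant* if $g(PX)=Pg(X)$ for all such $X$ and $P$.

**Definition 2 (Decomposable).** An invariant $f:\mathbb R^{N\times p}\to\mathbb R^{s\times t}$ is *decomposable on* $\mathcal D\subseteq\mathbb R^{N\times p}$ if there are equivariant functions $g^{(1)}:\mathbb R^{N\times p}\to\mathbb R^{N\times s}$ and $g^{(2)}:\mathbb R^{N\times p}\to\mathbb R^{N\times t}$ with

$$f(X)=g^{(1)}(X)^Tg^{(2)}(X)\qquad\text{for all }X\in\mathcal D.\tag{1}$$

As in Fei et al., no continuity is assumed or required.

### 3.2 Repeated Elements

We start from the observation of Zhang et al. (2022).

**Lemma 1 (Equal rows).** *If $g$ is equivariant and $x_i=x_k$, then rows $i$ and $k$ of $g(X)$ are equal.*

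Theorem 1 of Fei et al. asserts (1) on $\mathcal D=\mathbb R^{N\times p}$ whenever $N\ge\min\{s,t\}$. At $X=0$, however, all rows of $g^{(1)}(X)$ agree, so the right side of (1) has rank at most one. The constant function $f\equiv I_2$ is therefore a counterexample for every $N\ge2$. A constant of rank two works in the same way for all $s,t\ge2$.

### 3.3 Dot-Product Decomposition through Sorting

**Theorem 1.** *Let $\mathcal D\subseteq\mathbb R^{N\times p}$. Every invariant $f:\mathbb R^{N\times p}\to\mathbb R^{s\times t}$ is decomposable on $\mathcal D$ if and only if*

$$|X|\ge\min\{s,t\}\qquad\text{for all }X\in\mathcal D.$$

*In particular, every such $f$ is decomposable on the set inputs if and only if $N\ge\min\{s,t\}$.*

The idea, for $s\le t$, is that the $a$-th smallest element carries the $a$-th row of $f(X)$. Column $a$ of a matrix $E(X)$ marks where that element occurs, and is scaled to unit length. For example, with $s=2$,

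$$X=\begin{pmatrix}5\\2\\5\end{pmatrix},\qquad E(X)=\begin{pmatrix}0&1/\sqrt2\\1&0\\0&1/\sqrt2\end{pmatrix}.$$

The two factors are $E$ and $Ef$.

Taking $\mathcal D=\mathbb R^{N\times p}$ recovers the necessity part of the printed theorem, and its sufficiency part when $\min\{s,t\}=1$. By Section 3.2, these are all of its true cases.

### 3.4 Further Discussion

**Relation to the Original Proof (Fei et al. 2022).** The original first factor is $P^T\phi(PX)$, where $PX$ is the chosen representative of $X$ and $\phi$ takes full-rank values. With repeated rows, $P$ is not unique and this expression is not well defined. The second factor is then obtained input by input from their minimum dimension decomposition lemma. When $N>s$, the solutions are not unique, so equivariance also requires a consistent choice along each orbit.

In our proof, sorting does the work of the representatives, and indicators handle ties without any choice. Orthonormality removes the linear system. The second factor is equivariant because it is an equivariant matrix times an invariant one.

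The freedom to use other first factors is retained. If $G$ is any equivariant function with values in $\mathbb R^{N\times s}$, then $G^TG$ is invariant. Define $g^{(2)}=G(G^TG)^{-1}f$ where $G$ has rank $s$, and $g^{(2)}=0$ elsewhere. This function is equivariant, and $G^Tg^{(2)}=f$ wherever $G$ has rank $s$.

**Relation to Continuous Models.** Sorting is discontinuous, but no proof can supply continuous factors in general, even on set inputs. The reason is of the kind studied by Dym, Lawrence, and Siegel (2024). Take $N=s=t=p=2$ and $f\equiv I_2$, and let $X_\theta$ have rows $\pm(\cos\theta,\sin\theta)$. By (1), $\det g^{(1)}(X_\theta)$ never vanishes. Yet it has opposite signs at $\theta=0$ and $\theta=\pi$, because the rows have been exchanged.

**High-order Decomposition.** The *rank* of a real tensor is the least number of terms $v^{(1)}\otimes\cdots\otimes v^{(n)}$ that sum to it. For $n=2$, this is the matrix rank. Call an invariant $f:\mathbb R^{N\times p}\to\mathbb R^{c_1\times\cdots\times c_n}$ *decomposable on* $\mathcal D$ if there are equivariant $g^{(j)}:\mathbb R^{N\times p}\to\mathbb R^{N\times c_j}$ with

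$$f(X)=\sum_{i=1}^N g^{(1)}(X)_i\otimes\cdots\otimes g^{(n)}(X)_i\qquad\text{for all }X\in\mathcal D,\tag{2}$$

where the subscript $i$ selects a row. Now the $a$-th smallest element carries the $a$-th rank-one term.

**Theorem 2.**

*(a) An invariant $f:\mathbb R^{N\times p}\to\mathbb R^{c_1\times\cdots\times c_n}$ is decomposable on $\mathcal D$ if and only if $\operatorname{rank}f(X)\le|X|$ for all $X\in\mathcal D$.*

*(b) Let $\mathcal D\neq\emptyset$ and $d=\min_{X\in\mathcal D}|X|$. All such $f$ are decomposable on $\mathcal D$ if $d\ge\prod_jc_j/\max_jc_j$, and only if*

$$d\ge\frac{\prod_jc_j}{\sum_jc_j}\qquad\text{and}\qquad d\ge\max_{J\subseteq\{1,\dots,n\}}\min\Big\{\prod_{j\in J}c_j,\ \prod_{j\notin J}c_j\Big\}.\tag{3}$$

On set inputs $d=N$, and (b) gives the bounds in Theorem 2 of Fei et al.

**Relation to Multiset-Equivariance (Zhang et al. 2022).** A function $g$ is *multiset-equivariant* if, for all $X$ and $P$, there is a permutation matrix $Q$ with $QX=PX$ and $g(PX)=Qg(X)$. On set inputs this forces $Q=P$, so it differs from equivariance only at repeated rows. With this notion, both the domain and the threshold of the printed theorem can be kept.

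**Theorem 3.** *Every invariant $f:\mathbb R^{N\times p}\to\mathbb R^{s\times t}$ satisfies (1) on all of $\mathbb R^{N\times p}$ with some multiset-equivariant $g^{(1)},g^{(2)}$ if and only if $N\ge\min\{s,t\}$.*

## 4 Conclusion

We have reduced the dot-product decomposition to the identity $f=E^T(Ef)$, where $E$ records the positions of the smallest elements. Each distinct element can carry one rank-one term, and its copies can carry no more. This explains both the threshold of Fei et al. and the correction needed for repeated elements.

## Appendix A: Theoretical Analysis

Section A.1 is the entire proof of the main theorem. Section A.2 proves the two extensions.

### A.1 Main Theorem

**Proof of Lemma 1.** Let $P$ exchange rows $i$ and $k$. Then $PX=X$, so $Pg(X)=g(PX)=g(X)$. ∎

**Proof of Theorem 1.** Transposing $f$ exchanges the factors, so we may assume $s\le t$.

***Sufficiency.*** List the distinct rows of $X$ in lexicographic order as $u_1<\dots<u_{|X|}$, with multiplicities $m_1,\dots,m_{|X|}$. Define $E(X)\in\mathbb R^{N\times s}$ by

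$$E(X)_{ia}=\begin{cases}1/\sqrt{m_a}&\text{if }a\le|X|\text{ and }x_i=u_a,\\0&\text{otherwise.}\end{cases}$$

Permuting the rows of $X$ changes neither $u_a$ nor $m_a$, so $E$ is equivariant. Since $f$ is invariant, $X\mapsto E(X)f(X)$ is equivariant too. If $|X|\ge s$, the columns of $E(X)$ are unit vectors with disjoint supports. Hence $E(X)^TE(X)=I_s$, and

$$f(X)=E(X)^T\big(E(X)f(X)\big).$$

***Necessity.*** Decompose the constant function $f\equiv[\,I_s\ \ 0\,]$. For $X\in\mathcal D$, Lemma 1 shows that $g^{(1)}(X)$ has at most $|X|$ distinct rows, so

$$s=\operatorname{rank}f(X)\le\operatorname{rank}g^{(1)}(X)\le|X|.\qquad∎$$

### A.2 Extensions

**Proof of Theorem 2(a).**

***Sufficiency.*** For each tensor $T$, fix a shortest expansion

$$T=\sum_{a=1}^{\operatorname{rank}T}v^{(1)}_a(T)\otimes\cdots\otimes v^{(n)}_a(T),$$

and put $v^{(j)}_a(T)=0$ for $a>\operatorname{rank}T$. With $u_a$ and $m_a$ as above, set

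$$g^{(j)}(X)_i=m_a^{-1/n}\,v^{(j)}_a\big(f(X)\big)\qquad\text{when }x_i=u_a.$$

These functions are equivariant because $u_a$, $m_a$ and $f(X)$ are unchanged by permutations. In (2), the $m_a$ copies of $u_a$ together contribute the $a$-th term of the expansion of $f(X)$. If $\operatorname{rank}f(X)\le|X|$, every term appears.

***Necessity.*** By Lemma 1, equal rows of $X$ give equal summands in (2). Collecting them writes $f(X)$ as a sum of $|X|$ tensors of rank at most one. ∎

**Proof of Theorem 2(b).** Constant functions are invariant. By (a), all invariant $f$ are therefore decomposable on $\mathcal D$ exactly when every tensor in $\mathbb R^{c_1\times\cdots\times c_n}$ has rank at most $d$.

***Sufficiency.*** Reorder the modes so that $c_n$ is largest. With $e_a$ the standard basis vectors, every tensor has the expansion

$$T=\sum_{a_1,\dots,a_{n-1}}e_{a_1}\otimes\cdots\otimes e_{a_{n-1}}\otimes T_{a_1,\dots,a_{n-1},\,\cdot}\,,$$

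which has $\prod_jc_j/c_n$ terms.

***Necessity.*** Suppose every tensor has rank at most $d$. Put $k=d\sum_jc_j$ and $\ell=\prod_jc_j$. Summing $d$ outer products then defines a surjective polynomial map $\mathbb R^k\to\mathbb R^\ell$. This map is Lipschitz on each unit cube. Cutting such a cube into $q^k$ equal subcubes covers its image by balls of total volume $O(q^{k-\ell})$. If $k<\ell$, letting $q\to\infty$ shows that this image has measure zero. Countably many unit cubes cover $\mathbb R^k$, which contradicts surjectivity. Thus $k\ge\ell$, the first bound in (3).

For the second bound, reshape tensors into matrices whose rows are indexed by the modes in $J$. Each outer product becomes a matrix of rank at most one. So every matrix of size $\prod_{j\in J}c_j\times\prod_{j\notin J}c_j$ has rank at most $d$, and a full-rank one gives the bound. ∎

**Proof of Theorem 3.** Again assume $s\le t$.

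***Sufficiency.*** Let $X^\uparrow$ be $X$ with its rows sorted lexicographically. Write $X=S(X)X^\uparrow$, where the permutation matrix $S(X)$ keeps equal rows in their original order. Since $N\ge s$, we can take $g^{(1)}(X)$ to be the first $s$ columns of $S(X)$, and put $g^{(2)}(X)=g^{(1)}(X)f(X)$. These columns are orthonormal, so (1) holds for every $X$.

Given $X$ and $P$, let $Q=S(PX)S(X)^T$. As $(PX)^\uparrow=X^\uparrow$, we have $QX=S(PX)X^\uparrow=PX$. Moreover, $S(PX)=QS(X)$ and $f(PX)=f(X)$, so $g^{(j)}(PX)=Qg^{(j)}(X)$ for $j=1,2$.

***Necessity.*** For $f\equiv[\,I_s\ \ 0\,]$, equation (1) gives $s\le\operatorname{rank}g^{(1)}(X)\le N$. ∎
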